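\documentclass[letterpaper]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ex}{\mathbf{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\hedged}{\preccurlyeq}

\begin{document}

\title{The Limits of Deception: Solving Obliviously Reweighted\\ Planted 3-SAT with $\tilde O(n^{5/4})$ Random Clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generators of hard satisfiable formulas often hide an assignment $A$ and reweight the clauses it satisfies so as to mislead the solver. We ask how much any such reweighting can achieve. Each $k$-clause satisfied by $A$ is given its own unknown probability, subject only to a lower bound $m/n^k$, and the clauses are then drawn independently. A special case is a fixed worst-case formula satisfied by $A$, to which $\Theta(m)$ random clauses satisfied by $A$ are added.

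For each fixed $k\ge3$ we give a polynomial-time algorithm that solves these formulas with high probability once $m\ge Cn^{k/2-1/4}\ln^2 n$. For 3-SAT the exponent is $5/4$, below the exponent $3/2$ needed for semidefinite refutation. For any fixed nontrivial Boolean predicate the exponent is $(a+b)/4$, where $a$ and $b$ are two degrees defined by the limited-independence distributions that the predicate supports. Whenever this exponent exceeds $1$, we show that it is optimal for low-degree polynomial tests. This lower bound does not cover all efficient algorithms.
\end{abstract}

\section{Introduction}

An incomplete solver can only be evaluated on formulas that have solutions. The easiest way to guarantee one is to fix an assignment $A$ to $n$ variables and use only clauses that $A$ satisfies. If these clauses are chosen uniformly, however, a majority vote of the literals points to $A$. Barthel et al.\ (2002) and Achlioptas, Jia, and Moore (2004) changed the clause probabilities so as to remove this bias. Jia, Moore, and Strain (2005) went further. They gave weight $q^t$ to a clause with $t>0$ true literals, and observed that for small $q$ the formula is \emph{deceptive}: it leads solvers away from $A$.

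Weights of this kind are now well understood. For 3-SAT, a spectral algorithm defeats them at large constant density (Flaxman 2003), and the cavity method predicts their phase diagram (Krzakala, M\'ezard, and Zdeborov\'a 2014). Feldman, Perkins, and Vempala (2015a; 2015b) gave algorithms and statistical lower bounds for any fixed distribution of sign patterns, and Basu et al.\ (2025) gave subexponential algorithms. These results use the fact that the same weights apply to every tuple of variables. The designer of a generator is under no such obligation. The weights could vary from clause to clause, plant decoys, or encode a worst-case instance. How much can deception achieve then?

Some restriction is needed, since weights equal to $0$ or $1$ can describe any satisfiable formula. We keep just one feature of the scheme of Jia, Moore, and Strain: a clause satisfied by $A$ may be penalized, but is never forbidden. Specifically, each such $k$-clause appears independently with a probability of the designer's choice, which must be at least $m/n^k$. We call $m$ the \emph{floor}. Equivalently, about $m$ uniformly random clauses satisfied by $A$ are mixed with any number of others, chosen independently of them. The solver is told neither the probabilities nor which clauses are the uniform ones.

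This is a semirandom model in the tradition of Blum and Spencer (1995) and Feige and Kilian (2001), with an adversary who commits before the random clauses are drawn. It is the analogue for satisfiability of the model of Cheng and Ge (2018) for matrix completion. Feige and Vilenchik (2004) handle added 3-clauses at constant density, provided that all three of their literals are true. Guruswami et al.\ (2023) allow an arbitrary hypergraph with a common distribution of signs, and nearly satisfy the formula given $\tilde O(n^{k/2})$ clauses. Anderson, Manohar, and Xu (2026) allow adversarial signs on a random hypergraph, with as many clauses as refutation requires.

The usual way to tolerate arbitrary added clauses is to certify, from the random part alone, that no assignment far from $A$ is a solution. Such a certificate survives any addition. But this approach is tied to refutation, for which $\tilde O(n^{k/2})$ random clauses suffice (Allen, O'Donnell, and Witmer 2015) and constant-degree sum-of-squares needs $n^{k/2-o(1)}$ (Kothari et al.\ 2017). We know of no earlier polynomial-time algorithm for our model with a floor polynomially smaller than $n^{k/2}$.

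In this paper we show that, for fixed $k\ge 3$, a floor of
\[ m \ge C\,n^{k/2-1/4}\ln^2 n \]
suffices for $k$-SAT, and that low-degree tests cannot improve the exponent. In particular, \emph{any} 3-SAT formula with a solution $A$ can be solved in polynomial time, with high probability, after $\tilde O(n^{5/4})$ random clauses satisfied by $A$ are added to it. We obtain the corresponding exponent for every Boolean predicate, together with a trade-off between the floor and the total number of clauses.

To see where $5/4$ comes from, suppose the designer buries the random clauses under $M$ clauses with an odd number of true literals. These carry no correlation between pairs of literals, and they mask the pair correlations of the random clauses unless $m^2\gtrsim Mn$. The flood cannot usefully exceed $M\approx n^{3/2}$, because beyond that point its cubic structure can be learned. Balancing the two gives $m\approx n^{5/4}$. The difficulty is to show that no other strategy does better. We do this with a cascade of online predictors, each of which finds a large set of clauses that the formula avoids more strongly than the previous set.

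We first define the model and state the theorems. We then construct the predictors, build the cascade, and recover $A$ from it. Finally we prove the lower bound. Our results concern growing densities, and do not address the constant-density conjectures of Jia, Moore, and Strain.

\section{Hiding schemes and their two degrees}

Fix $k\ge2$ and a nonempty proper subset $P$ of $\{\pm1\}^k$. Constants may depend on $P$, and $n$ is large. A \emph{scope} is an ordered $k$-tuple $e$ of distinct variables. A \emph{constraint} is a pair $c=(e,\sigma)$ with $\sigma\in\{\pm1\}^k$. Its \emph{pattern} under $x\in\{\pm1\}^n$ is
\[ z_c(x)=(\sigma_1x_{e_1},\dots,\sigma_kx_{e_k})\enspace, \]
and $x$ satisfies $c$ if $z_c(x)\in P$. A formula is a set of constraints. For $k$-SAT, $P$ omits only the all-false pattern $(-1,\dots,-1)$, and an unordered clause can be represented by all its orderings. We write $z^S=\prod_{i\in S}z_i$.

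A \emph{hiding scheme for $A$ with floor $m$} is a distribution on formulas $F$ satisfied by $A$ such that
\begin{itemize}
\item the parts of $F$ on different $k$-sets of variables are mutually independent, and
\item each constraint satisfied by $A$ belongs to $F$ with probability at least $m/n^k$.
\end{itemize}
Adding a fixed formula satisfied by $A$ to such an $F$ gives another scheme with the same floor. The definition also captures generators that draw $M$ clauses with replacement, giving each satisfied clause probability at least $m/(Mn^k)$ per draw, where $m\le n^k$. Keeping a Poisson number of the draws, with mean $M/2$, gives a scheme with floor $m/4$.

A distribution on $\{\pm1\}^k$ is \emph{$j$-wise uniform} if $\ex\, z^S=0$ for $1\le|S|\le j$. Define
\begin{align*}
a&=\min\{j\ge2:\text{ no $j$-wise uniform distribution has support equal to $P$}\}\enspace,\\
b&=\min\{j\ge2:\text{ no $j$-wise uniform distribution has support contained in $P$}\}\enspace.
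\end{align*}
Then $2\le a\le b\le k$. The degree $b$ is the one that governs refutation (Allen, O'Donnell, and Witmer 2015).

\begin{theorem}\label{thm:main}
For each $P$ there are a constant $C$ and a randomized polynomial-time algorithm that maps a formula to a list of assignments, with the following property. Let $F$ be drawn from any hiding scheme for any $A$, with floor $m$. Suppose that either
\begin{enumerate}
\item[(i)] $m\ge Cn^{(a+b)/4}\ln^2n$, or
\item[(ii)] $m\ge C\sqrt{Mn^{a/2}}\,\ln n$, where $M\ge n^{a/2}$ and $|F|\le M$ with probability $1-o(1)$.
\end{enumerate}
Then the list contains $A$ with probability $1-o(1)$.
\end{theorem}

The algorithm does not need to know $m$ or $M$. By checking the list, we find a satisfying assignment of $F$.

\begin{theorem}\label{thm:lower}
Suppose $b\ge3$. Fix $0<\varepsilon<1/2$, and let $n^{a/2-\varepsilon}\le M\le n^{b/2-\varepsilon}$. There is a hiding scheme with expected size $M$ and floor $\Theta(\sqrt{Mn^{a/2-\varepsilon}})$ with the following property. Let $\mathbb P$ be the law of its formula when $A$ is uniformly random, and let $\mathbb Q$ include every constraint independently with one common probability and expected size $M$. Then every polynomial $f$ of degree at most $n^{\varepsilon/k}$ in the indicators of the constraints satisfies
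\[ |\ex_{\mathbb P}f-\ex_{\mathbb Q}f|\le O(n^{-\varepsilon/2})\sqrt{\operatorname{Var}_{\mathbb Q}f}\enspace. \]
\end{theorem}

The largest choice of $M$ gives a floor of order $n^{(a+b)/4-\varepsilon}$. When $M/n\to\infty$, formulas from $\mathbb Q$ are unsatisfiable with high probability, so a solver would distinguish $\mathbb P$ from $\mathbb Q$. Low-degree bounds are a standard form of evidence for hardness (Kunisky, Wein, and Bandeira 2019), but they do not account for algebraic algorithms. For instance, if $P$ is parity then Gaussian elimination solves every instance.

The algorithm uses two polynomials on $\{\pm1\}^k$, both with zero constant term:
\begin{itemize}
\item $g$, of degree at most $b$, with $g\ge1$ on $P$;
\item $h$, of degree at most $a$, with $h\ge0$ on $P$ and $h(z^*)=1$ for some $z^*\in P$.
\end{itemize}
The first exists because the convex hull of the vectors $(z^S)_{1\le|S|\le b}$, $z\in P$, misses the origin. The second comes from Stiemke's lemma, applied to the vectors $(z^S)_{1\le|S|\le a}$. That lemma says that if no strictly positive combination of finitely many vectors vanishes, then some linear functional is nonnegative on all of them and positive on one.

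\paragraph{The degrees of $k$-SAT.}
Let $k\ge3$, let $t$ be the number of true literals in a pattern, and consider the weights
\begin{equation}\label{eq:weights}
\psi_\eta(t)=1-(-1)^t\,(1-2\eta t/k)\enspace.
\end{equation}
As a polynomial in $z$, $\psi_\eta-1$ has terms only of degrees $k-1$ and $k$, and only of degree $k$ when $\eta=0$. Also $\psi_\eta(0)=0$, $\psi_0\ge0$, and $\psi_\eta(t)>0$ for $t>0$ when $0<\eta<1$. Hence $b=k$ and $a\ge k-1$.

On the other hand, let $z^*$ have two true literals, and let $h$ be the indicator of $z^*$ minus that of the all-false pattern. The constant and degree-$k$ terms cancel, so no $(k-1)$-wise uniform distribution has support $P$. Thus $a=k-1$, and
\[ (a+b)/4=k/2-1/4\enspace. \]
For $k=3$ we have $h=(1-z_1)(z_2+z_3)/4$, and $h\ge0$ is one of the inequalities of Karloff and Zwick (1997). The weights~\eqref{eq:weights} are then those of Barthel et al.\ (2002). They include the balanced formulas of Jia, Moore, and Strain, at $\eta=3q/(2+q)$ with $q=(\sqrt5-1)/2$.

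\section{Forecasting parities}

We need online predictors for $g$ and $h$. This section is a tool, for which we claim no novelty. For even degree it is online matrix prediction (Hazan, Kale, and Shalev-Shwartz 2012), with a potential of the kind used by Foster, Rakhlin, and Sridharan (2018). For odd degree it is an online form of the squaring and heavy-pair arguments used in refutation (Abascal, Guruswami, and Kothari 2021). We give a full proof because we need the exact dependence on the number of rounds.

Consider a game with at most $T\le\mathrm{poly}(n)$ rounds. In round $i$ a forecaster is shown some data, announces a real number $f_i$, and then sees an arbitrary $y_i\in[-1,1]$. Let $\Phi$ and $\Psi$ depend on the play so far and on a vector of signs unknown to the forecaster. We write $\Phi\hedged\Psi$ if some deterministic polynomial-time forecaster guarantees
\[ \Phi\le\Psi+\sum_iy_if_i \]
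after every round and for every value of the unknown vector. Such relations can be added, chained, and scaled by positive numbers, by combining the forecasts linearly. They can also be applied to a subsequence of rounds selected by the data, by forecasting $0$ in the other rounds.

\begin{lemma}\label{lem:matrix}
Let $0<\kappa\le1/2$, with $N$ and $1/\kappa$ at most polynomial in $n$. Suppose round $i$ shows an $N\times N$ matrix $Z_i$ with operator norm at most $1/(2\kappa)$. Then for $\alpha,\alpha'\in\{\pm1\}^N$,
\[ \sum_iy_i\,\alpha\tp Z_i\alpha'\hedged\frac\kappa2\sum_i\bigl(\|Z_i\tp\alpha\|^2+\|Z_i\alpha'\|^2\bigr)+\frac N\kappa\ln4N\enspace. \]
\end{lemma}

\begin{proof}
Put
\[ H_i=\begin{pmatrix}0&Z_i\\Z_i\tp&0\end{pmatrix},\qquad
Y_i=\sum_{l\le i}(\kappa y_lH_l-\kappa^2H_l^2),\qquad
f_i=N\,\frac{\tr(e^{Y_{i-1}}H_i)}{\tr e^{Y_{i-1}}}\enspace. \]
We have $e^{yu-u^2}\le1+yu$ for $|u|\le1/2$ and $|y|\le1$. So the Golden--Thompson inequality $\tr e^{X+Y}\le\tr(e^Xe^Y)$ gives
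\[ \tr e^{Y_i}\le\tr\bigl(e^{Y_{i-1}}(I+\kappa y_iH_i)\bigr)\le e^{\kappa y_if_i/N}\tr e^{Y_{i-1}}\enspace. \]
The largest eigenvalue of $Y_i$ is therefore at most $\ln2N+(\kappa/N)\sum_{l\le i}y_lf_l$. Evaluate the quadratic form of $Y_i$ at $(\alpha,\alpha')$, which has squared length $2N$, and divide by $2\kappa$. This gives the claim with $\ln2N$ in place of $\ln4N$. The slack is at least $1$, so it suffices to compute each $f_i$ to within $1/T$.
\end{proof}

Let $E_{vw}$ be the matrix whose only nonzero entry is a $1$ in position $(v,w)$. If $T\ge N$, then taking $Z_i=E_{v_iw_i}$ and $\kappa=\frac12\sqrt{N/T}$ gives
\begin{equation}\label{eq:bilinear}
\sum_iy_i\,\alpha_{v_i}\alpha'_{w_i}\hedged O\bigl(\sqrt{TN}\,\ln n\bigr)\enspace.
\end{equation}

\begin{lemma}\label{lem:parity}
Fix $j\ge2$ and let $T\ge n^{j/2}$. Suppose round $i$ shows a monomial $x^{J_i}$ of degree at most $j$. Then for $x\in\{\pm1\}^n$,
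\[ \sum_iy_i\,x^{J_i}\hedged O\bigl(\sqrt{Tn^{j/2}}\,\ln n\bigr)\enspace. \]
\end{lemma}

\begin{proof}
Add a dummy variable equal to $1$, and adjust $n$ and $T$ by constant factors. We may then assume that each $J_i$ is a $j$-tuple, with repetitions allowed. Let $N=n^{\lfloor j/2\rfloor}$, and let $\alpha\in\{\pm1\}^N$ list the products of $x$ over all $\lfloor j/2\rfloor$-tuples. If $j$ is even then $x^{J_i}=\alpha_{v_i}\alpha_{w_i}$, and~\eqref{eq:bilinear} applies.

Now let $j$ be odd, so that $x^{J_i}=x_{u_i}\alpha_{v_i}\alpha_{w_i}$. Put
\[ d=n^{j/2}=N\sqrt n\enspace,\qquad\theta=\lceil T/d\rceil\enspace,\qquad\Lambda=\lceil T/n\rceil\enspace. \]

\emph{Heavy rounds.} Consider the rounds whose pair $(u_i,v_i)$ has already occurred $\theta$ times. At most $T/\theta\le d$ distinct pairs arise in such rounds. Number them as they arise, and treat each $x_u\alpha_v$ as a single sign. By~\eqref{eq:bilinear} with dimension $\lfloor d\rfloor$, these rounds contribute $\hedged O(\sqrt{Td}\ln n)$. Treat in the same way the remaining rounds whose pair $(u_i,w_i)$ has already occurred $\theta$ times. All other rounds are \emph{light}, and from now on we sum only over these.

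For each $u$, split the light rounds with $u_i=u$ into consecutive \emph{buckets} of $\Lambda$ rounds, the last possibly incomplete. There are at most $n+T/\Lambda\le2n$ buckets. Each bucket has a matrix $B$, the sum of $y_iE_{v_iw_i}$ over its rounds so far. Let $B_i$ be the matrix of the bucket of round $i$ just before that round, and let $r_i$ be its row $v_i$, written as a column vector. Every row and column of $B_i$ has absolute sum at most $\theta$, so $\|B_i\|\le\theta$ and $\|r_i\|\le\theta$.

\emph{Controlling the variance.} Define
\[ X=\max_{\xi\in\{\pm1\}^N}\Bigl(\frac1\Lambda\sum_i\|B_i\xi\|^2+\frac1\theta\sum_i(r_i\cdot\xi)^2\Bigr)\enspace. \]
We claim that $X\hedged O(T)$. If $s_0=0$, $s_1,\dots,s_p\ge0$ and $p\le L$, summation by parts gives
\[ \frac1L\sum_{\nu=1}^ps_{\nu-1}\le\sum_{\nu=1}^p\Bigl(1-\frac\nu L\Bigr)(s_\nu-s_{\nu-1})\enspace. \]
Apply this to $\|B\xi\|^2$ in each bucket, with $L=\Lambda$, and to $(B\xi)_v^2$ in each row of each bucket, with $L=\theta$. In round $i$ both quantities increase by $y_i^2+2y_i\xi_{w_i}(r_i\cdot\xi)$. The expression being maximized is therefore at most
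\[ 2T+2\sum_iy_i\lambda_i\,\xi_{w_i}(r_i\cdot\xi)\enspace, \]
where $\lambda_i\in[0,2]$ depends only on the position of round $i$ in its bucket and its row.

Use Lemma~\ref{lem:matrix} with $\kappa=1/(16\theta)$ and with $Z_i$ the matrix whose only nonzero row is $\lambda_ir_i\tp$, in position $w_i$. Then $\|Z_i\xi\|^2\le4(r_i\cdot\xi)^2$ and $\|Z_i\tp\xi\|^2\le4\|r_i\|^2$. For every $\xi$ we have $\sum_i(r_i\cdot\xi)^2\le\theta X$, and averaging over $\xi$ gives $\sum_i\|r_i\|^2\le\theta X$. The forecasts do not depend on $\xi$, so
\[ X\hedged2T+X/2+32\,\theta N\ln4N\enspace. \]
Since $\theta N\le2T/\sqrt n$, the claim follows. Likewise $X'\hedged O(T)$, where $X'$ is defined from the transposed matrices.

\emph{Squaring.} Summing over the current bucket matrices,
\[ \sum_B(\alpha\tp B\alpha)^2=\sum_iy_i^2+2\sum_iy_i\,(\alpha\otimes\alpha)\tp(E_{v_iw_i}\otimes B_i)(\alpha\otimes\alpha)\enspace. \]
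Apply Lemma~\ref{lem:matrix} in dimension $N^2$, with $\kappa=1/(2\theta)$. The two variance terms of round $i$ are $\|B_i\alpha\|^2$ and $\|B_i\tp\alpha\|^2$. Since $\Lambda/\theta\le2d/n$ and $\theta N^2\le2Td/n$, we get
\[ \sum_B(\alpha\tp B\alpha)^2\hedged T+\frac\Lambda{2\theta}(X+X')+4\theta N^2\ln4N^2\hedged O\Bigl(\frac{Td}n\ln n\Bigr)\enspace. \]
Finally, with $\rho=\sqrt{Td}/n$,
\[ \sum_iy_ix^{J_i}\le\sum_B|\alpha\tp B\alpha|\le2n\rho+\frac1{4\rho}\sum_B(\alpha\tp B\alpha)^2\hedged O\bigl(\sqrt{Td}\ln n\bigr)\enspace.\qedhere \]
\end{proof}

\begin{corollary}\label{cor:predictor}
Fix $j\ge2$ and a polynomial $\phi(z)=\sum_{1\le|S|\le j}\phi_Sz^S$. Let $n^{j/2}\le T\le\mathrm{poly}(n)$. There is a deterministic polynomial-time \emph{predictor with horizon $T$} that maintains a number $\hat\phi(c)$ for every constraint $c$, such that $\sum_\sigma\hat\phi(e,\sigma)=0$ for every scope $e$. It accepts updates $(c_i,\omega_i)$ with weights $\omega_i\in[0,1]$. After any sequence of at most $T$ updates, every $x$ satisfies
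\begin{equation}\label{eq:regret}
\sum_i\omega_i\bigl(\phi(z_{c_i}(x))-\hat\phi(c_i)\bigr)\le K\sqrt{Tn^{j/2}}\,\ln n\enspace,
\end{equation}
where $\hat\phi(c_i)$ is evaluated just before update $i$, and $K\ge1$ is a constant.
\end{corollary}

\begin{proof}
Run one forecaster from Lemma~\ref{lem:parity} for each $S$. Let $f_S(e)$ be what it would announce if it were next shown $\prod_{i\in S}x_{e_i}$. Set $\hat\phi(e,\sigma)=\sum_S\phi_S\sigma^Sf_S(e)$, which sums to zero over $\sigma$. On the update $((e,\sigma),\omega)$, show each forecaster its monomial and give it $y=\omega\operatorname{sign}(\phi_S)\sigma^S$. Add the guarantees with weights $|\phi_S|$.
\end{proof}

\section{Undoing the deception}

Rather than predict the values of $A$ on a scope, we will try to rule out one of the $2^k$ possibilities. A \emph{selection} chooses one constraint on every scope. It amounts to a claim that none of the chosen constraints has pattern $z^*$ under $A$. The next proposition is the heart of the paper. It holds for arbitrary sequences of constraints, which is why the designer's weights will not matter.

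\begin{proposition}\label{prop:cascade}
There is a deterministic polynomial-time procedure that reads polynomially many constraints, one at a time, and maintains a selection. Suppose that $A$ satisfies all the constraints read. Call one of them a \emph{mistake} if it belongs to the current selection when it is read and has pattern $z^*$ under $A$. Then there are $O(n^{(a+b)/4}\ln^2n)$ mistakes.

Given $M\ge n^{a/2}$, a variant makes $O(\sqrt{Mn^{a/2}}\ln n)$ mistakes on sequences of length at most $M$.
\end{proposition}

\begin{proof}
We maintain sets of constraints $W_0,W_1,\dots,W_L$, which change over time. When a constraint is read, its membership in all sets is determined before any predictor is updated. We will show that at most $M_l=M_0/4^l$ constraints belong to $W_l$ when they are read. Let $K$ be a constant for which~\eqref{eq:regret} holds for both $g$ and $h$.

\emph{Level $0$.} Run a predictor $\hat g$ with $j=b$ and horizon $M_0=\lceil K^2n^{b/2}\ln^2n\rceil+1$, and put
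\[ W_0=\{c:\hat g(c)\le0\}\enspace. \]
This set contains a constraint on every scope, since the predictions on a scope sum to zero. Whenever we read a member of $W_0$, update $\hat g$ with weight $1$. For $x=A$, each update adds at least $1$ to the left side of~\eqref{eq:regret}. After $M_0$ updates we would have $M_0\le K\sqrt{M_0n^{b/2}}\ln n$, which is false. So there are fewer than $M_0$ updates.

For the variant, simply take $M_0=M$ and let $W_0$ contain all constraints.

\emph{Higher levels.} Let $L$ be the least integer with $M_L<n^{a/2}$. For $1\le l\le L$, run a predictor $\hat h_l$ with $j=a$ and horizon $T_l=\lceil2M_{l-1}\rceil$. Put
\[ \Gamma_l=K\sqrt{T_ln^{a/2}}\,\ln n\enspace,\qquad\tau_l=8\Gamma_l/M_{l-1}\enspace, \]
and define
\begin{align*}
W_l&=\{c:\hat h_l(c)\le-\tau_l\}\enspace,\\
V_l&=\{(e,\sigma)\in W_{l-1}:\ W_l\text{ contains no constraint on }e\}\enspace.
\end{align*}
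These two sets are disjoint. When we read a member of $W_l$, update $\hat h_l$ with weight $1$. When we read a member of $V_l$, update it with weight $2^{-k-3}$.

Assume inductively that at most $M_{l-1}$ constraints belong to $W_{l-1}$ when read. Consider any time at which $\hat h_l$ has received at most $T_l$ updates. Let $n_W$ and $n_V$ count the updates of the two kinds, and let $n_*$ count those of the second kind with pattern $z^*$ under $A$. Then $n_V\le M_{l-1}$.

If $c\in V_l$, the $2^k$ predictions on its scope all exceed $-\tau_l$ and sum to zero, so $\hat h_l(c)\le2^k\tau_l$. Recall that $h\ge0$ on $P$ and $h(z^*)=1$. Hence~\eqref{eq:regret} with $x=A$ gives
\[ \tau_ln_W+2^{-k-3}n_*-\tau_ln_V/8\le\Gamma_l\enspace. \]
Since $\tau_ln_V/8\le\Gamma_l$, we conclude that
\begin{equation}\label{eq:level}
n_W\le2\Gamma_l/\tau_l=M_l\qquad\text{and}\qquad n_*\le2^{k+4}\,\Gamma_l\enspace.
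\end{equation}
In particular $n_W+n_V\le\frac54M_{l-1}<T_l$. So the horizon is never reached, \eqref{eq:level} holds at all times, and the induction continues.

\emph{The selection.} Put $V_{L+1}=W_L$. Given a scope $e$, let $l\le L$ be the largest index such that each of $W_0,\dots,W_l$ contains a constraint on $e$. Then $V_{l+1}$ contains a constraint on $e$, and we select the lexicographically first one.

Every mistake belongs to one of $V_1,\dots,V_{L+1}$ when it is read. By~\eqref{eq:level}, and since the $\Gamma_l$ decay geometrically, the number of mistakes is at most
\[ M_L+2^{k+4}\sum_{l=1}^L\Gamma_l=O\bigl(\sqrt{M_0n^{a/2}}\,\ln n\bigr)\enspace. \]
Substituting the two choices of $M_0$ gives the two bounds.
\end{proof}

We now use the floor. Define the constants
\[ \beta=\frac1{16k}\enspace,\qquad\gamma=2^{-k}\beta^k\enspace. \]
Call a selection \emph{good} if less than a fraction $\gamma$ of its constraints have pattern $z^*$ under $A$.

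\begin{lemma}\label{lem:good}
If $C$ is large enough, then under either hypothesis of Theorem~\ref{thm:main} we can compute in randomized polynomial time a list of selections that contains a good one with probability $1-o(1)$. Under hypothesis (i) the failure probability is $e^{-\Omega(m)}$.
\end{lemma}

\begin{proof}
Make $Q=\lfloor\frac\gamma2\binom nk\rfloor$ queries. In each, draw a uniformly random constraint $c$ from among all constraints. If its set of variables was drawn before, do nothing. Otherwise check whether $c\in F$, and if so pass it to the procedure of Proposition~\ref{prop:cascade}. List the selection held before each query.

Condition on the past, and suppose that the current selection is not good. At most a fraction $\gamma/2$ of the scopes use a set of variables drawn before. So with probability at least $2^{-k}\gamma/2$, the next query is a selected constraint with pattern $z^*$ on a new set of variables. The past is independent of the part of $F$ on that set, so this constraint lies in $F$ with probability at least $m/n^k$. The query thus produces a mistake with probability at least
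\[ p=2^{-k-1}\gamma\,m/n^k\enspace. \]

Let $H$ be the mistake bound of Proposition~\ref{prop:cascade}. By stochastic domination, the probability that no listed selection is good is at most $\Pr[\mathrm{Bin}(Q,p)\le H]$. Here $Qp=\Theta(m)$, which is at least $2H$ under (i) if $C$ is large. The Chernoff bound then gives $e^{-\Omega(m)}$.

For (ii), also run the variant with its parameter set to each power of two between $n^{a/2}$ and twice the total number of constraints, stopping a run if its input grows too long. The constraints passed on are distinct members of $F$. So one run has parameter at most $2M$ and is not stopped when $|F|\le M$. The same argument bounds its failure probability by $e^{-\Omega(m)}+\Pr[|F|>M]$.
\end{proof}

\section{Recovering the hidden assignment}

A good selection gives information about $A$ on almost every scope. We first turn it into a nearly correct partial assignment, and then remove the errors with a linear program.

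A \emph{hint} is a map $y:U\to\{\pm1\}$ on a set $U$ of variables. Let $U^+$ and $U^-$ be the parts of $U$ where it agrees and disagrees with $A$. The hint is \emph{accurate} if $|U^+|\ge\gamma n/3$ and $|U^-|\le2\beta|U^+|$.

\begin{lemma}\label{lem:hint}
From a selection we can compute polynomially many hints, one of which is accurate if the selection is good.
\end{lemma}

\begin{proof}
There is one hint for each choice of a position $i$, of distinct variables and of signs for the other $k-1$ positions, and of a further sign $s$. For each unused variable $v$, put $v$ in position $i$ and look at the constraint $(e,\sigma)$ selected on the resulting scope. If $\sigma$ has the chosen signs outside position $i$, include $v$ in $U$ and set $y_v=s\sigma_i$.

Let $\varphi(z)$ be the fraction of selected constraints with pattern $z$ under $A$. Some pattern has $\varphi\ge2^{-k}$, while $\varphi(z^*)<2^{-k}\beta^k$. Walk from that pattern to $z^*$ by at most $k$ single flips. There is a first step $z'\to z''$ with $\varphi(z'')<\beta\varphi(z')$, and at this step $\varphi(z')\ge\gamma$.

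Let $i$ be the flipped position and let $s=z'_i$. Choose the other $k-1$ variables at random, and choose their signs so that their pattern under $A$ agrees with $z'$. Then $v\in U^+$ exactly when the selected constraint has pattern $z'$, and $v\in U^-$ exactly when it has pattern $z''$. Hence
\[ \ex\Bigl[|U^+|-\frac{|U^-|}{2\beta}\Bigr]=(n-k+1)\Bigl(\varphi(z')-\frac{\varphi(z'')}{2\beta}\Bigr)\ge\frac{\gamma n}3\enspace. \]
A hint that attains at least this expectation is accurate.
\end{proof}

Since the cube is connected, there are patterns $z^\circ\in P$ and $z^\times\notin P$ that differ in exactly one position. Renumbering positions, assume it is the first. Given a hint $y$, we solve the linear program
\begin{equation}\label{eq:lp}
\text{maximize }\sum_{v\in U}y_vx_v\quad\text{over }x\in[-1,1]^n\quad\text{subject to}\quad
\sum_{i=1}^k\frac{1-z^\times_i\sigma_ix_{e_i}}2\ge1\ \text{ for all }(e,\sigma)\in F\enspace.
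\end{equation}
The point $A$ is feasible, as no constraint of $F$ has pattern $z^\times$ under $A$. We analyze the program through expansion, in the spirit of linear programming decoding (Feldman et al.\ 2007).

Put $\zeta=\gamma/(48k^2)$. A variable $v\in S$ is \emph{supported from outside $S$} if $F$ contains a constraint $(e,\sigma)$ with pattern $z^\circ$ under $A$, with $e_1=v$ and $e_2,\dots,e_k\notin S$. Say that $F$ \emph{expands} if, in every set $S$ of at most $(1-\gamma/6)n$ variables, all but at most $\zeta|S|$ members are supported from outside $S$.

\begin{lemma}\label{lem:lp}
If the floor is at least $Cn\ln n$ with $C$ large enough, then $F$ expands with probability $1-o(1)$. If $F$ expands and $y$ is accurate, then $A$ is the unique optimum of~\eqref{eq:lp}.
\end{lemma}

\begin{proof}
Fix $S$ of size $s\le(1-\gamma/6)n$ and $S'\subseteq S$ with $|S'|>\zeta s$. Each $v\in S'$ and each $(k-1)$-set outside $S$ give a constraint that would support $v$. These $\Omega(sn^{k-1})$ constraints lie on distinct sets of variables, so all are absent with probability $e^{-\Omega(sm/n)}$. There are at most $(2n)^s$ pairs $(S,S')$, and a union bound over $s\ge1$ proves the first claim.

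For the second, let $x$ be optimal and put $\delta_v=(1-A_vx_v)/2\in[0,1]$. Comparing $x$ with $A$ gives
\begin{equation}\label{eq:opt}
\sum_{v\in U^+}\delta_v\le\sum_{v\in U^-}\delta_v\enspace.
\end{equation}
For a constraint with pattern $z^\circ$ under $A$, the inequality in~\eqref{eq:lp} reads
\begin{equation}\label{eq:support}
\delta_{e_1}\le\delta_{e_2}+\dots+\delta_{e_k}\enspace.
\end{equation}

Let $\bar\delta$ be the average of $\delta_v$ over $U^+$, and let $S_r=\{v:\delta_v>2\bar\delta k^r\}$ for $r\ge0$. These sets are nested and miss at least half of $U^+$, so $|S_r|\le(1-\gamma/6)n$. By~\eqref{eq:support}, no member of $S_{r+1}$ is supported from outside $S_r$. Expansion gives $|S_{r+1}|\le\zeta|S_r|$, and hence $|S_r|\le\zeta^rn$.

If $\bar\delta>0$, then
\[ \sum_{v\in U^-}\delta_v\le2\bar\delta k|U^-|+\sum_{r\ge1}2\bar\delta k^{r+1}\zeta^rn\le4k\beta\,\bar\delta|U^+|+4k^2\zeta\,\bar\delta n\le\frac{\bar\delta|U^+|}2\enspace, \]
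contradicting~\eqref{eq:opt}. So $\bar\delta=0$. Then all the $S_r$ equal $\{v:\delta_v>0\}$, so this set is empty and $x=A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute the selections of Lemma~\ref{lem:good} and all their hints from Lemma~\ref{lem:hint}. Solve~\eqref{eq:lp} for each hint, and list the optima found that lie in $\{\pm1\}^n$. This takes polynomial time. Since $a\ge2$, either hypothesis implies $m\ge Cn\ln n$. So with probability $1-o(1)$ some selection is good and $F$ expands, in which case $A$ is listed.
\end{proof}

The proof also allows the designer a limited response to the random clauses.

\begin{corollary}\label{cor:adaptive}
There is a constant $c>0$ with the following property. Let $R$ be drawn from a scheme for $A$ satisfying hypothesis (i). Let $\mathcal G$ be a family, fixed in advance, of at most $e^{cm}$ formulas satisfied by $A$. With probability $1-o(1)$, the algorithm lists $A$ on input $G\cup R$ for all $G\in\mathcal G$ simultaneously.
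\end{corollary}

\begin{proof}
Each $G\cup R$ is drawn from a scheme with floor $m$, so we can take a union bound over $\mathcal G$ in Lemma~\ref{lem:good}. If $R$ expands, so does every $G\cup R$.
\end{proof}

\section{The threshold exponent}

The schemes in Theorem~\ref{thm:lower} bury a small distribution with full support under a large one that is as uniform as possible.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $b\ge3$, there is a $(b-1)$-wise uniform distribution $\mu_b$ supported within $P$. There is also an $(a-1)$-wise uniform distribution $\mu_a$ with support equal to $P$. For $a\ge3$ this holds by the definition of $a$. If it failed for $a=2$, Stiemke's lemma would give a nonzero linear form $\ell$ that is nonnegative on $P$. As $\ex_{\mu_b}\ell=0$, the form would vanish on the support of $\mu_b$. But $\mu_b$ is pairwise uniform, so $\ex_{\mu_b}\ell^2>0$, a contradiction.

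Put $\eta=\sqrt{n^{a/2-\varepsilon}/M}\le1$ and
\[ \psi=2^k\bigl((1-\eta)\mu_b+\eta\mu_a\bigr)=1+\sum_{|S|\ge a}\psi_Sz^S\enspace. \]
Then $|\psi_S|\le1$ for all $S$, and $|\psi_S|\le\eta$ for $|S|<b$. Let $\pi=o(1)$ be $M$ divided by the total number of constraints. Our scheme includes each constraint $c$ independently with probability $\pi\,\psi(z_c(A))$. It has expected size $M$, and since $\psi=\Omega(\eta)$ on $P$, it has a floor of order $\eta M$, as claimed. The law $\mathbb Q$ includes each constraint with probability $\pi$.

The products of the variables $(\mathbf 1_{c\in F}-\pi)/\sqrt{\pi(1-\pi)}$ over sets of constraints form an orthonormal basis under $\mathbb Q$. Given $A$, these variables are independent in our scheme, with means
\[ u_c(A)=\sqrt{\pi/(1-\pi)}\,\bigl(\psi(z_c(A))-1\bigr)\enspace. \]
Let $D=\lfloor n^{\varepsilon/k}\rfloor$, and let $A'$ be an independent copy of $A$. By Cauchy--Schwarz, and then by allowing repeated constraints in the sum,
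\[ \frac{(\ex_{\mathbb P}f-\ex_{\mathbb Q}f)^2}{\operatorname{Var}_{\mathbb Q}f}
\le\sum_{1\le|\mathcal C|\le D}\Bigl(\ex_A\prod_{c\in\mathcal C}u_c(A)\Bigr)^2
\le\sum_{r=1}^D\frac{\ex\,Y^r}{r!}\enspace,\qquad
\text{where }Y=\sum_cu_c(A)u_c(A')\enspace. \]
Write $\xi_v=A_vA'_v$. Summing over the signs on each scope gives
\[ Y=\frac M{1-\pi}\sum_{|S|\ge a}\psi_S^2\binom n{|S|}^{-1}\sum_{J\subseteq[n]:\,|J|=|S|}\xi^J\enspace. \]
This is a polynomial of degree at most $k$ in independent uniform signs. It has mean zero, and
\[ \|Y\|_2=O\bigl(Mn^{-b/2}+M\eta^2n^{-a/2}\bigr)=O(n^{-\varepsilon})\enspace. \]
By hypercontractivity, $\|Y\|_r\le(r-1)^{k/2}\|Y\|_2$ for $r\ge2$ (O'Donnell 2014, Theorem 9.21). For $r\le D$ this is $O(n^{-\varepsilon/2})$. The term $r=1$ vanishes, so the sum over $r$ is $O(n^{-\varepsilon})$.
\end{proof}

For $k$-SAT we may take $\mu_b$ and $\mu_a$ proportional to the weights $\psi_0$ and $\psi_{1/2}$ in~\eqref{eq:weights}. The scheme then uses the weights $\psi_{\eta/2}$, which depend only on the number of true literals.

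\section{Conclusions}

We have bounded the power of every hiding scheme that draws its clauses independently and keeps each satisfied clause above a floor. For fixed $k\ge3$, a floor of $\tilde O(n^{k/2-1/4})$ makes $k$-SAT solvable in polynomial time, whatever else the designer does. With a polynomially smaller floor, weights that depend only on the number of true literals already defeat all low-degree tests. So as far as these tests and this exponent are concerned, the freedom to weight each clause separately gains nothing over the kind of weights considered by Barthel et al.\ and by Jia, Moore, and Strain.

Several questions remain open:
\begin{enumerate}
\item Find the exponent when the designer sees all the random clauses before adding others. Corollary~\ref{cor:adaptive} only allows a response described by $cm$ bits.
\item Replace Theorem~\ref{thm:lower} for $k$-SAT by a reduction from a standard assumption, such as the hardness of noisy sparse parity.
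\item Determine the best running time for floors below the threshold, and in particular for 3-SAT at constant density.
\end{enumerate}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt\parsep=0pt}
\item Abascal, J.; Guruswami, V.; and Kothari, P. 2021. Strongly refuting all semi-random Boolean CSPs. \emph{SODA} 454--472.
\item Achlioptas, D.; Jia, H.; and Moore, C. 2004. Hiding satisfying assignments: two are better than one. \emph{AAAI} 131--136.
\item Allen, S.; O'Donnell, R.; and Witmer, D. 2015. How to refute a random CSP. \emph{FOCS}.
\item Anderson, P.; Manohar, P.; and Xu, J. 2026. Certifiable near-optimality: a simple framework for unifying search and refutation for (semi)random CSPs. arXiv:2609.38367.
\item Barthel, W.; Hartmann, A.; Leone, M.; Ricci-Tersenghi, F.; Weigt, M.; and Zecchina, R. 2002. Hiding solutions in random satisfiability problems: a statistical mechanics approach. \emph{Phys. Rev. Lett.} 88:188701.
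\item Basu, A.; Hsieh, J.-T.; Lin, A.; and Manohar, P. 2025. Solving random planted CSPs below the $n^{k/2}$ threshold. arXiv:2507.10833.
\item Blum, A., and Spencer, J. 1995. Coloring random and semi-random $k$-colorable graphs. \emph{J. Algorithms} 19.
\item Cheng, Y., and Ge, R. 2018. Non-convex matrix completion against a semi-random adversary. \emph{COLT}.
\item Feige, U., and Kilian, J. 2001. Heuristics for semirandom graph problems. \emph{J. Comput. Syst. Sci.} 63.
\item Feige, U., and Vilenchik, D. 2004. A local search algorithm for 3SAT. Technical report, Weizmann Institute of Science.
\item Feldman, J.; Malkin, T.; Servedio, R.; Stein, C.; and Wainwright, M. 2007. LP decoding corrects a constant fraction of errors. \emph{IEEE Trans. Inform. Theory} 53.
\item Feldman, V.; Perkins, W.; and Vempala, S. 2015a. On the complexity of random satisfiability problems with planted solutions. \emph{STOC}.
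\item Feldman, V.; Perkins, W.; and Vempala, S. 2015b. Subsampled power iteration: a unified algorithm for block models and planted CSP's. \emph{NIPS}.
\item Flaxman, A. 2003. A spectral technique for random satisfiable 3CNF formulas. \emph{SODA}.
\item Foster, D.; Rakhlin, A.; and Sridharan, K. 2018. Online learning: sufficient statistics and the Burkholder method. \emph{COLT}.
\item Guruswami, V.; Hsieh, J.-T.; Kothari, P.; and Manohar, P. 2023. Efficient algorithms for semirandom planted CSPs at the refutation threshold. \emph{FOCS}.
\item Hazan, E.; Kale, S.; and Shalev-Shwartz, S. 2012. Near-optimal algorithms for online matrix prediction. \emph{COLT}.
\item Jia, H.; Moore, C.; and Strain, D. 2005. Generating hard satisfiable formulas by hiding solutions deceptively. arXiv:cs/0503044. Journal version in \emph{JAIR} 28:107--118, 2007.
\item Karloff, H., and Zwick, U. 1997. A 7/8-approximation algorithm for MAX 3SAT? \emph{FOCS}.
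\item Kothari, P.; Mori, R.; O'Donnell, R.; and Witmer, D. 2017. Sum of squares lower bounds for refuting any CSP. \emph{STOC}.
\item Krzakala, F.; M\'ezard, M.; and Zdeborov\'a, L. 2014. Reweighted belief propagation and quiet planting for random $K$-SAT. \emph{JSAT} 8.
\item Kunisky, D.; Wein, A.; and Bandeira, A. 2019. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
\item O'Donnell, R. 2014. \emph{Analysis of Boolean Functions}. Cambridge University Press.
\end{list}

\end{document}
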